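# The Cost of Approximate DBSCAN under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Yi release the spans of DBSCAN clusters under pure differential privacy (DP) with radius ratio $3+\eta$, and show that no ratio below 3 is possible. Their mechanism post-processes a noisy histogram and pays a factor $(1/\eta)^{\Theta(d)}$ in dimension $d$. We determine how much of this cost is necessary, for privacy budgets $\varepsilon\le1$.

For mechanisms that post-process a noisy linear sketch, such as a Laplace histogram, in fixed dimension $d\ge2$ and for small $\eta$, the smallest feasible MinPts is $\eta^{-(d-1)/4}/\varepsilon$ up to a logarithmic factor. In growing dimension, these mechanisms and all pan-private ones need MinPts at least $2^{\Omega(d/\rho^2)}$ at ratio $\rho$. The order of this exponent is optimal for $15\le\rho\le\sqrt d$.

Unrestricted DP mechanisms escape the first bound, but they pay in memory and time. In fixed dimension $d\ge2$ and for constant radius, MinPts and $\varepsilon$, a stream of $n$ points requires $\tilde\Theta(\min\{n,\eta^{-(d-1)/2}\})$ bits, against $O(1)$ bits without privacy. At ratio 3, their running time is that of an exact bichromatic close-pair problem, although the non-private problem takes linear time.

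## 1 Introduction

### 1.1 DBSCAN

DBSCAN [17] takes a multiset $P$ of $n$ points in $[0,1]^d$, a radius $\alpha$ and an integer MinPts. We write $k=\mathrm{MinPts}$ and measure lengths in units of $\alpha$. The domain is then a cube $\mathcal L$ of side $1/\alpha$, and the radius is 1.

Let $\mathbf B(x,r)$ be the open Euclidean ball. A point $p\in P$ is *$(r,k)$-core* if $\mathbf B(p,r)$ holds at least $k$ points of $P$. Link two such points when their distance is less than $r$. The connected components are the *$(r,k)$-clusters*, and the *span* of such a cluster $C$ is $\bigcup_{p\in C}\mathbf B(p,r)$.

### 1.2 Approximate DBSCAN under Differential Privacy

Qiu and Yi [26] show that cluster labels cannot be published privately with a useful guarantee. They publish regions instead, adapting the sandwich guarantee of Gan and Tao [18].

**Definition 1.1 (Approximate spans [26]).** Let $0\le\tau<k$. A family $\mathcal S$ of subsets of $\mathcal L$ is *$(\rho,\tau)$-approximate* if:

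1. every $(1,k)$-cluster lies inside some $S\in\mathcal S$;
2. every $S\in\mathcal S$ lies inside the span of some $(\rho,k-\tau)$-cluster.

A mechanism is *$(\rho,\tau;\beta)$-accurate* if its output is $(\rho,\tau)$-approximate with probability at least $1-\beta$. We call it *accurate at ratio $\rho$* if it is $(\rho,\tau;0.1)$-accurate for some $\tau<k$.

Qiu and Yi prove that $\rho\ge3$ and $\tau=\Omega(\frac1\varepsilon\log\frac1{\rho\alpha})$ are necessary. They achieve $\rho=3+\eta$, with optimal $\tau$ when $\eta$ and $d$ are constants. The hidden factor is large. Their error, and hence the smallest MinPts they can handle, is $\tilde O(\eta^{-d}/\varepsilon)$, or $\tilde O(\eta^{-d/2}/\varepsilon)$ with a dense histogram. Their grid has $\Theta((\alpha\eta)^{-d})$ cells, each with $\Theta(\eta^{-d})$ neighbors. Neither lower bound explains these factors.

### 1.3 Sketches and Pan-Privacy

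We ask both how far the histogram approach can go and how far any private mechanism can go. The first question needs two definitions.

**Definition 1.2 (Sketch mechanism).** An *$\varepsilon$-DP sketch mechanism* outputs a randomized function of $Z+\sum_{p\in P}\varphi(p)$. Here $\varphi$ is a vector-valued map, the noise $Z$ is independent of $P$, and the noisy sum is itself $\varepsilon$-DP. All three may depend on public coins, provided privacy holds for each outcome of the coins.

This covers Laplace and geometric histograms on data-independent partitions, noisy quadtrees and matrix mechanisms. It also covers the linear-time mechanism of [26], whose histogram is distributed as a thresholded Laplace histogram. We regard its threshold as public.

**Definition 1.3 (Pan-privacy, after [14]).** Consider a mechanism that reads a stream of points and blanks in one pass. It is *$\varepsilon$-pan-private* if its state at any one time is $\varepsilon$-DP, and so is its output. Two streams are neighbors if one is obtained from the other by blanking a point.

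The usual definition protects state and output jointly, so our lower bound applies to it too. Every sketch mechanism is pan-private: start from $Z$ and add the terms as they arrive.

### 1.4 Our Contributions

All lower bounds assume $\varepsilon\le1$, and they hold for every $\tau<k$. In (1), (3) and (4), the lower bounds assume $\alpha\le1/10$, and $d\ge2$ is constant unless stated otherwise.

**(1) Sketches near ratio 3 (Sections 4.1 and 5.2).** For small $\eta$, a sketch mechanism with ratio $3+\eta$ needs $k=\Omega(\eta^{-(d-1)/4}/\varepsilon)$. In particular, no sketch mechanism attains ratio 3 on inputs of all sizes. A noisy quadtree matches the bound up to a factor $\log\frac1{\alpha\eta}$, improving the exponent $d/2$ of [26] to $(d-1)/4$.

**(2) Exponential dependence on $d$ at every constant ratio (Sections 4.2 and 5.3).** A pan-private mechanism with ratio $\rho\le\sqrt d/(2\alpha)$ needs $k=\Omega(e^{d/(400\rho^2)})$. For $15\le\rho\le\sqrt d$, a sketch with $\tau=k-1$ shows that the order $d/\rho^2$ of the exponent is correct.

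**(3) Memory of arbitrary DP mechanisms (Sections 4.3 and 5.4).** For small $\eta\ge0$, a streaming mechanism with ratio $3+\eta$ needs
$$\Omega\big(\min\{n/k,\ \alpha^{-d}\eta^{-(d-1)/2}\}\big)$$
bits, even if only its output is private. This is tight up to logarithmic factors when $\varepsilon$ is constant, $n/k\ge\alpha^{-d}$, and $k$ is at least a large multiple of $\log\frac1\alpha$. Without privacy, $O(\alpha^{-d}\log(k+1))$ bits give ratio 3.

**(4) Time of arbitrary DP mechanisms (Sections 4.4 and 5.4).** For constant $\alpha$ and $\varepsilon$, and a large enough constant $k$, private DBSCAN at ratio $\rho\ge3$ is equivalent to deciding whether two point sets are at distance less than 3 or at least $\rho$. Under the Orthogonal Vectors Hypothesis, ratio 3 then needs nearly quadratic time as $d$ grows.

A lower bound on $k$ also bounds $\tau+1$ in any guarantee that holds whenever $k>\tau$, which is the form used in [26].

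### 1.5 Other Related Work

Private approximate range counting has been studied in low [20] and high [3] dimensions. Discrepancy gives lower bounds for private halfspace counting [23], and factorization norms govern data-independent noise for linear queries [15]. These results concern estimating counts. They do not directly apply to a DBSCAN merge, which only has to distinguish an empty range from a heavy one.

Dinur et al. [12] separate private from non-private memory under cryptographic assumptions. Epasto, Lyu and Manurangsi [16] give an unconditional separation, polylogarithmic against $T^{1/3-o(1)}$, for user-level continual release over $T$ steps. Our separation is constant against linear, with one point per person and a single output. Ghazi et al. [19] study the computational hardness of private coresets. We credit individual techniques where they are used.

## 2 Preliminaries

A mechanism is $\varepsilon$-DP if adding or removing one point changes the probability of every event by a factor of at most $e^\varepsilon$. Throughout, $\varepsilon\le1$ and $\beta\le0.1$, and we put $\tau_0=\frac1\varepsilon\ln\frac1{\alpha\beta}$. Except in Sections 4.2 and 5.3 and Corollary 4.6, $d\ge2$ is constant and hidden constants may depend on it. Memory means the state kept between stream items. Upper bounds on time use the Real-RAM model of [26].

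**The coarse grid.** Partition $\mathcal L$ into a set $\mathcal X$ of cubic cells of diameter $1/4$. Two cells are *adjacent* if their distance is less than 1. Let $\mathbf{NB}(X)$ be the $O(1)$ cells adjacent to $X$, including $X$, and let $P_X$ be the points of $P$ in them. The triangle inequality gives
$$P\cap\mathbf B(x,1)\subseteq P_X\ \ (x\in X),\qquad \operatorname{diam}P_X<3,\qquad X\subseteq\mathbf B(p,3/2)\ \ (p\in P_X).\tag{1}$$

**Theorem 2.1 (Sparse histogram [10], [26, Section 6]).** Add $\mathrm{Lap}(1/\varepsilon)$ noise to every cell count and replace values below $\frac1\varepsilon\ln|\mathcal X|$ by zero. The result is $\varepsilon$-DP, has maximum error $O(\frac1\varepsilon\ln\frac{|\mathcal X|}\beta)$ with probability $1-\beta$, and can be sampled in expected time $O(n)$.

**Theorem 2.2 (Laplace sums [6]).** For $L\ge1$, a sum of at most $N$ independent $\mathrm{Lap}(1/\varepsilon)$ variables exceeds $3\sqrt N L/\varepsilon$ in absolute value with probability at most $2e^{-L}$.

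**Theorem 2.3 (Disjointness [21]).** Two parties need $\Omega(N)$ bits of communication to decide with probability $2/3$ whether their subsets of $\{1,\dots,N\}$ intersect, even with shared randomness.

We also use a consequence of the Chernoff bound: a binomial variable with mean at least $16k$ is at least $k$ with probability at least $0.999$.

The next lemma is a standard contraction argument (compare [8]). Write $\mu f=\int f\,d\mu$. For pairs of distributions indexed by a random $v$, define
$$\Lambda=\sup_{|f|\le1}\ \mathbb E_v\,|\mu_vf-\nu_vf|.$$

**Lemma 2.4.** Let $K$ be a randomized map, independent of $v$. Suppose that every $K(p)$ has density in $[e^{-\varepsilon},e^\varepsilon]$ with respect to one distribution $K_0$. Then $\mathbb E_v\,\mathrm{TV}(K(\mu_v),K(\nu_v))\le\varepsilon\Lambda$.

*Proof.* Let $1+f_s(p)$ be the density of $K(p)$ at $s$. Then $|f_s|\le e^\varepsilon-1\le2\varepsilon$. The total variation distance equals $\frac12\int|\mu_vf_s-\nu_vf_s|\,dK_0(s)$. Average over $v$ inside the integral. ∎

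## 3 Spans and Close Pairs

Without privacy, ratio 3 is cheap.

**Lemma 3.1.** Without privacy, $(3,0)$-approximate spans can be computed in $O(n)$ time. They can also be computed in one pass with $O(\alpha^{-d}\log(k+1))$ bits.

*Proof.* We use the grid method of [18]. Keep each cell count, capped at $k$. Mark $X$ if it is nonempty and $|P_X|\ge k$. For each connected component of marked cells, output its union.

Core points lie in marked cells, and linked core points lie in adjacent cells. This gives condition 1. By (1), data points in marked cells are $(3,k)$-core. Those in adjacent cells are within $3/2$ of each other, which gives condition 2. ∎

This algorithm relies on seeing the points that connect two dense regions. A private mechanism must behave similarly whether or not those points are present. The next lemma isolates this idea from the proof that $\rho\ge3$ in [26].

**Lemma 3.2.** Let an $\varepsilon$-DP mechanism, accurate at ratio $\rho$, run on $P=R\cup B$.

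(a) If $\operatorname{dist}(R,B)\ge\rho$, then some output span meets both $R$ and $B$ with probability at most $0.1$.

(b) Suppose that adding two points to $P$ puts $r\in R$ and $b\in B$ in one $(1,k)$-cluster. Then some output span contains both with probability more than $0.121$.

*Proof.* In (a), each $(\rho,k-\tau)$-cluster lies in one of the two sets, and its span misses the other. In (b), the event has probability at least $0.9$ on the enlarged input. Hence it has probability at least $0.9e^{-2}>0.121$ on $P$. ∎

**Definition 3.3 (Close pair).** In the problem $\mathrm{CP}_\rho$, we are given sets $R,B\subset\mathbb R^d$, each with at most $N$ points and diameter less than 1. With probability at least $2/3$, we must accept if $\operatorname{dist}(R,B)<3$ and reject if $\operatorname{dist}(R,B)\ge\rho$.

## 4 Lower Bounds

### 4.1 Sketches near Ratio 3

A flat patch of width $\sqrt\eta$ fits inside a unit ball at depth $\eta$. Moving the patch by $O(\eta)$ can therefore turn a forced merge into a forbidden one. We give the patch a random orientation, and use a finite difference of parallel patches to hide the move from the sketch. Such differences are a classical tool for halfspace discrepancy [7].

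Fix $0<g\le1/d$, and let $v=(a,t)$ be uniform in $[0,1]^{d-1}\times[0,1]$. For $0\le j\le d$, *layer $j$* is the distribution of
$$(u,\ a\cdot u+t-jg),\qquad u\text{ uniform in }[0,1]^{d-1}.$$
Let $\mu_v$ be the mixture of the even layers and $\nu_v$ that of the odd layers. In both, layer $j$ has weight $2^{1-d}\binom dj$.

**Lemma 4.1.** These distributions satisfy $\Lambda\le2\sqrt{d+1}\,(\pi g)^{(d-1)/2}$.

*Proof.* Let $|f|\le1$. All layers lie in $[0,1]^{d-1}\times[-1,d]$, so we may assume that $f$ vanishes elsewhere. Then $\|f\|_2^2\le d+1$. For $(a,t)\in\mathbb R^d$, define
$$F(a,t)=\int f(u,a\cdot u+t)\,du,\qquad H(a,t)=2^{1-d}\sum_{j=0}^d(-1)^j\binom djF(a,t-jg).$$
On the unit cube, $H(v)=\mu_vf-\nu_vf$.

The Fourier transform of $F(a,\cdot)$ at $\xi$ is $\hat f(-\xi a,\xi)$. Passing from $F$ to $H$ multiplies it by $2^{1-d}(1-e^{-2\pi ig\xi})^d$. The squared modulus of this multiplier is
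$$4|\sin\pi g\xi|^{2d}\le4|\sin\pi g\xi|^{d-1}\le4(\pi g|\xi|)^{d-1}.$$
Plancherel's theorem and the substitution $\omega=-\xi a$ now give
$$\iint H^2\,dt\,da\le4(\pi g)^{d-1}\iint|\xi|^{d-1}|\hat f(-\xi a,\xi)|^2\,da\,d\xi=4(\pi g)^{d-1}\|f\|_2^2.$$
The claim follows by Cauchy–Schwarz on the unit cube. ∎

**Theorem 4.2.** Let $\alpha\le1/10$ and $0<\eta\le1/(16d^5)$. Suppose that an $\varepsilon$-DP sketch mechanism is accurate at ratio $3+\eta$ on inputs of at most $2^{d+4}k$ points. Then
$$k=\Omega\big(\eta^{-(d-1)/4}/\varepsilon\big).$$
Consequently, no sketch mechanism is accurate at ratio 3 on all such inputs.

*Proof.* Take $g=4d^{3/2}\sqrt\eta\le1/d$ and $\theta=\sqrt\eta/d$. Put the origin at the center of $\mathcal L$ and scale all layers by $\theta$. Scaling does not change $\Lambda$. Define
$$o=\theta(0,t),\qquad e=\frac{(-a,1)}{\sqrt{1+|a|^2}}.$$
A point $p$ of layer $j$ has $p-o=\theta(u,\ a\cdot u-jg)$. Since $|a\cdot u-jg|\le d-1$ and $1+|a|^2\le d$,
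$$|p-o|<\sqrt\eta,\qquad\langle p-o,e\rangle=-\frac{j\theta g}{\sqrt{1+|a|^2}}\le-4j\eta.\tag{2}$$

Let $r=o-4\eta e$ and $b=o+3(1-\eta)e$. The set $B$ consists of $k$ copies of $b$. The set $R$ consists of $k$ copies of $r$ and $m=2^{d+3}k$ independent samples, drawn either all from $\mu_v$ or all from $\nu_v$. Let $E$ be the event that one output span contains both $r$ and $b$.

*Samples from $\nu_v$.* Every sample has $j\ge1$. By (2), every $p\in R$ satisfies $\langle b-p,e\rangle\ge3+\eta$. Lemma 3.2(a) gives $\Pr[E]\le0.1$.

*Samples from $\mu_v$.* Layer 0 receives $16k$ samples in expectation, and at least $k$ with probability $0.999$. Suppose it does, and add the points
$$x=o+(1-\eta)e,\qquad y=o+2(1-\eta)e.$$
A sample $p$ in layer 0 has $|p-x|^2<(1-\eta)^2+\eta<1$ and $|p-r|<1$. Thus $r,p,x,y,b$ are all $(1,k)$-core, and consecutive ones are at distance less than 1. Lemma 3.2(b) gives $\Pr[E]\ge0.999\cdot0.121>0.12$.

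*Comparing the two cases.* Fix the public coins, and let $K(p)=Z+\varphi(p)$. Privacy of the sketch lets us apply Lemma 2.4 with $K_0$ the law of $Z$. Switch the samples from $\mu_v$ to $\nu_v$ one at a time. Given $v$, the other terms of the sketch are independent of $Z$ and of the sample being switched. Adding them cannot increase total variation distance. So each switch changes $\Pr[E]$, averaged over $v$, by at most $\varepsilon\Lambda$. Therefore
$$0.02\le m\varepsilon\Lambda\le2^{d+4}\sqrt{d+1}\;k\varepsilon\,\big(4\pi d^{3/2}\sqrt\eta\big)^{(d-1)/2}.$$
This is the first claim. A mechanism accurate at ratio 3 is accurate at every ratio $3+\eta$, so letting $\eta\to0$ gives the second. ∎

### 4.2 Pan-Privacy in High Dimensions

A pan-private mechanism may adapt to the points it has seen, so we now hide a cluster in a uniform background. The proof combines the hybrid argument of Cheu and Ullman [8], moment matching as in [11], and the noisy hypercube used in lower bounds for hashing [25].

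**Theorem 4.3.** Let $1\le\rho\le\sqrt d/(2\alpha)$. If an $\varepsilon$-pan-private mechanism is accurate at ratio $\rho$ on streams of length at most $e^{d/16}$, then
$$k>\tfrac1{3200}\,e^{d/(400\rho^2)}.$$

*Proof.* Suppose not. Embed $\{0,1\}^d$ in $\mathcal L$ with side length $2\rho/\sqrt d$. Euclidean distances 1 and $\rho$ correspond to Hamming distances $d/(4\rho^2)$ and $d/4$.

Let $U$ be uniform on this cube, and let $v\sim U$. Let $N_v$ be the law of $v$ after flipping each bit independently with probability $1/(8\rho^2)$. By Markov's inequality, $N_v$ gives mass at least $1/2$ to $\mathbf B(v,1)$. Its density with respect to $U$ is
$$\sum_{I\subseteq[d]}\lambda^{|I|}\chi_I(v)\chi_I(x),\qquad\lambda=1-\frac1{4\rho^2},$$
where the $\chi_I$ are the parity characters.

Let $D$ be the number of sets $I$ with $|I|\le d/100$. The entropy bound gives $D\le e^{0.057d}$. Define $\mu_v$ by the density
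$$1+\frac1D\sum_{|I|>d/100}\lambda^{|I|}\chi_I(v)\chi_I(x).$$
The $D$ omitted terms each have absolute value at most 1, so $\mu_v\ge N_v/D$ pointwise. Its total mass is 1, so it is a probability distribution. With $\nu_v=U$, Parseval's identity and Cauchy–Schwarz give
$$\Lambda\le\lambda^{d/100}/D\le e^{-d/(400\rho^2)}/D.$$

Feed the mechanism $m=32kD$ independent samples and then one blank. Our assumption on $k$ gives $m\le0.01e^{d/16}$ and $m\varepsilon\Lambda\le0.01$. Let $E$ be the event that some output span contains $v$.

*Samples from $U$.* By Hoeffding's inequality, some sample lies in $\mathbf B(v,\rho)$ with probability at most $me^{-d/8}\le0.01$. Hence $\Pr[E]\le0.11$.

*Samples from $\mu_v$.* At least $16k$ samples lie in $\mathbf B(v,1)$ in expectation. With probability $0.999$, replacing the blank by $v$ therefore makes $v$ a core point. Privacy of the output gives $\Pr[E]\ge0.999\cdot0.9/e>0.33$.

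*Comparing the two cases.* In hybrid $i$, the first $i$ samples come from $U$ and the rest from $\mu_v$. Let $K(p)$ be the state after $i-1$ uniform samples followed by $p$. This map is independent of $v$. It satisfies Lemma 2.4, with $K_0$ obtained by using a blank in place of $p$.

Hybrids $i-1$ and $i$ continue in the same way from the pair consisting of $v$ and this state. Their probabilities of $E$ thus differ by at most $\varepsilon\Lambda$. The total difference is at most $0.01$, a contradiction. ∎

### 4.3 Memory

From here on, the mechanism is arbitrary and only its output must be private.

**Theorem 4.4.** Let $\alpha\le1/10$, $0\le\eta\le1/(64d^2)$ and $n\ge6k$. Suppose that an $\varepsilon$-DP mechanism makes $O(1)$ passes and is accurate at ratio $3+\eta$ on streams of at most $n$ points. Then its expected peak memory on some stream is
$$\Omega\big(\min\{n/k,\ \alpha^{-d}\eta^{-(d-1)/2}\}\big)\text{ bits}.$$
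For $\eta=0$ the bound is $\Omega(n/k)$.

*Proof.* Take $W=\min\{\lfloor1/(10\alpha)\rfloor^d,\lfloor n/(6k)\rfloor\}$ disjoint cubes of side 10 in $\mathcal L$. Let $j$ be the largest integer with $8dj\sqrt\eta\le1$ and $Wj^{d-1}\le n/(6k)$. Then $N=Wj^{d-1}$ has the order claimed in the theorem. Put $\sigma=1/(2dj)$ and $\zeta=\sigma^2/16$, so that $\eta\le\zeta\le1/256$.

Use coordinates centered in each cube. The cube has a red anchor $(0,-1/4)$ and a blue anchor $(0,13/4)$. It also has a *slot* for each $u\in\{0,\sigma,\dots,(j-1)\sigma\}^{d-1}$, with red location $(u,0)$ and blue location $(u,3-\zeta)$.

Alice and Bob hold subsets of the $N$ slots. Alice inserts $k$ copies of every red anchor and of the red location of each of her slots. Bob does the same in blue. Even with two more points, the stream has length at most $4kN+2\le n$. Let $E$ be the event that some span contains both anchors of some cube.

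Suppose the subsets are disjoint. Red and blue locations of different slots in one cube have squared distance at least
$$(3-\zeta)^2+16\zeta\ge(3+\zeta)^2.$$
All other red–blue pairs involve an anchor or two different cubes, and have distance at least $13/4-\zeta$. Lemma 3.2(a) gives $\Pr[E]\le0.1$.

Suppose the subsets share a slot. Add the two points that trisect the segment between its locations. Both are core, and each location is within distance less than 1 of its anchor. So the two anchors fall in one cluster, and Lemma 3.2(b) gives $\Pr[E]>0.121$.

The players simulate the mechanism by exchanging its state. They abort if it exceeds 1000 times the bound on expected memory, which changes the probabilities by at most $0.001$. A constant number of independent simulations then decides disjointness, and Theorem 2.3 completes the proof. ∎

All coordinates in this construction are rationals of $O(\log(n/\alpha))$ bits.

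### 4.4 Time

We count as part of the running time one test of whether two given locations share an output span. The representation of the spans is otherwise unrestricted.

**Theorem 4.5.** Let $\alpha\le1/10$. Suppose that an $\varepsilon$-DP mechanism is accurate at ratio $\rho$ and takes expected time $T(n)\ge n$ on at most $n$ points. Then $\mathrm{CP}_\rho$ can be solved in expected time $O(T(2kN))$.

*Proof.* Fix $r\in R$ and $b\in B$. If $|r-b|\ge5$, reject. Otherwise translate both sets into $\mathcal L$ and take $k$ copies of every point. Each of the two sets now lies in one $(1,k)$-cluster.

If some red–blue pair has distance less than 3, adding its two trisection points puts $r$ and $b$ in one cluster. By Lemma 3.2, they then share a span with probability more than $0.121$. If $\operatorname{dist}(R,B)\ge\rho$, this probability is at most $0.1$. A constant number of runs distinguishes the two cases. ∎

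Up to splitting by grid cells, $\mathrm{CP}_3$ is the unit-spherical emptiness problem behind the $n^{4/3}$ barrier for exact DBSCAN [18]. Approximation removes that barrier, and privacy restores it at ratio 3.

The randomized *Orthogonal Vectors Hypothesis* (OVH) says that for every $\gamma>0$ there is a $c$ such that no bounded-error algorithm finds an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^{c\log N}$ in time $O(N^{2-\gamma})$. We assume it directly, since the Exponential Time Hypothesis is reported to be false (see [22]).

Saha, Xu and Ye [27, Theorem 1.2] show that, under OVH, exact bichromatic closest pair needs $N^{2-o(1)}$ time in any dimension $d(N)\to\infty$ computable in $N^{o(1)}$ time. Their instances have integer coordinates of $O(\log N)$ bits.

**Corollary 4.6.** Assume OVH, and let $\alpha=1/10$ and $\varepsilon=1$. There are no $\gamma>0$, computable function $f$, and word-RAM $\varepsilon$-DP mechanism that, in every dimension $d$, is accurate at ratio 3 for $k=f(d)$ and runs in time $f(d)\,n^{2-\gamma}$.

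*Proof.* Suppose they exist, with $\gamma\le1$. Choose an efficiently computable $d(N)\to\infty$ so slowly that $f(d)\,d^d\le\log N$ for large $N$.

To decide whether the minimum squared distance is at most an integer $t$, scale the points by a rational $c$ with $c^2t<9\le c^2(t+1)$. Split them by coarse cells. For each pair of occupied cells at distance less than 3, solve $\mathrm{CP}_3$ by Theorem 4.5, with $O(\log N)$ repetitions. Each point occurs in $d^{O(d)}$ such pairs. Binary search on $t$ then solves closest pair in $N^{2-\gamma+o(1)}$ time, contradicting [27]. ∎

## 5 DP-DBSCAN with Merge Tests

We now show that the lower bounds are essentially tight. Density can be estimated on the coarse grid. Only the decision to merge two cells needs precision $\eta$.

### 5.1 From Merge Tests to Spans

Let $\rho\ge3$. A *merge test* for distinct adjacent cells $X,X'$ is *correct* if:

- it accepts whenever some $x\in X$ and $y\in X'$ have $|x-y|<1$ and at least $k$ points in each of $\mathbf B(x,1)$ and $\mathbf B(y,1)$;
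- it rejects whenever $\operatorname{dist}(P_X,P_{X'})\ge\rho$.

**Algorithm 1.**

1. Run Theorem 2.1 on the coarse grid with budget $\varepsilon/2$. With probability $1-\beta/2$, this estimates every $|P_X|$ within a known bound $\Gamma=O(\tau_0)$.
2. Call $X$ *active* if its estimate is at least $k-\Gamma$.
3. Join adjacent active cells whose merge test accepts. The tests share the remaining budget $\varepsilon/2$.
4. Output the union of the cells in each component.

**Lemma 5.1.** Let $k>2\Gamma$. If the estimates are within $\Gamma$ and all tests are correct, the output is $(\rho,2\Gamma)$-approximate.

*Proof.* By (1), the cell of a $(1,k)$-core point is active. The cells of two linked core points are equal or joined. This proves condition 1.

An active cell has $|P_X|\ge k-2\Gamma>0$. By (1), all of $P_X$ lies in one $(\rho,k-2\Gamma)$-cluster, whose span contains $X$. Joined cells have $\operatorname{dist}(P_X,P_{X'})<\rho$, so their clusters coincide. This proves condition 2. ∎

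### 5.2 A Near-Optimal Sketch

Approximating a unit ball to precision $\eta$ takes about $\eta^{-(d-1)}$ quadtree cells [5]. A merge test needs less. It only has to separate a unit ball from the outside of a ball of radius $\rho/2$, and the two boundaries are close in just one small region.

Let $0<\eta\le1$ and $\rho=3+\eta$. Subdivide each coarse cell as a complete quadtree with leaves of diameter $\lambda\in(\eta/16,\eta/8]$. Take leaf centers $x\in X$ and $z$ with $|x-z|<1/2+\lambda$. Among the maximal quadtree cells contained in $\mathbf B(z,\rho/2)$, let $Q(x,z)$ consist of those that meet $\mathbf B(x,1+\lambda)$ and lie in a cell of $\mathbf{NB}(X)$.

**Lemma 5.2.** The cells of $Q(x,z)$ cover $P_X\cap\mathbf B(x,1+\lambda)$. For each $\sigma$, only $O(\sigma^{-(d-1)/2})$ of them have diameter $\sigma$.

*Proof.* A leaf meeting $\mathbf B(x,1+\lambda)$ lies in $\mathbf B(z,3/2+3\lambda)\subseteq\mathbf B(z,\rho/2)$. This proves the first claim.

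For the second, move $z$ to the origin. Let $s=\rho/2\le2$, and write $x=|x|e$ with $|e|=1$. Since $|x-e/4|\le1/4+\lambda$,
$$\mathbf B(x,1+\lambda)\subseteq\mathbf B(e/4,\ s-1/4).$$
There are only $O(1)$ coarse cells in $Q(x,z)$. Take any other cell, of diameter $\sigma$, and a point $p$ in it and in $\mathbf B(x,1+\lambda)$. Its parent is not contained in $\mathbf B(0,s)$, so $s-2\sigma\le|p|<s$. Expanding $|p-e/4|^2<(s-1/4)^2$ gives
$$0<s-\langle p,e\rangle<2(s^2-|p|^2)\le16\sigma.$$
It follows that $|p-se|^2\le2s(s-\langle p,e\rangle)<64\sigma$.

All these cells therefore lie in one cylinder of height $18\sigma$ and radius $9\sqrt\sigma$. They are disjoint and each has volume $\Theta(\sigma^d)$, which gives the bound. ∎

**Theorem 5.3.** There is a constant $C$, depending on $d$, with the following property. If $0<\eta\le1$ and
$$k\ge\frac C\varepsilon\,\eta^{-(d-1)/4}\ln\frac1{\alpha\eta\beta},$$
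then some $\varepsilon$-DP sketch mechanism is $(3+\eta,O(\tau_0);\beta)$-accurate.

*Proof.* We split the budget geometrically, as in [9]. Add $\mathrm{Lap}(1/\varepsilon_i)$ noise to the count of each cell of diameter $2^i\lambda$, where
$$\varepsilon_i=\tfrac\varepsilon2(1-2^{-1/8})\,2^{-i/8}.$$
These budgets sum to at most $\varepsilon/2$. Together with the noisy counts behind step 1, this is an $\varepsilon$-DP sketch.

There are $O((\alpha\eta)^{-2d})$ sets $Q(x,z)$. Apply Theorem 2.2 to each level of each set, with $L=O(\ln\frac1{\alpha\eta\beta})$. By Lemma 5.2, with probability $1-\beta/2$ every set has total noise at most
$$O\Big(\frac L\varepsilon\sum_{i\ge0}2^{i/8}(2^i\lambda)^{-(d-1)/4}\Big)=O\Big(\frac L\varepsilon\,\eta^{-(d-1)/4}\Big)<\frac k2$$
in absolute value. Condition on this event.

The test accepts $X,X'$ if there are leaf centers $x\in X$, $y\in X'$ and $z$ such that $Q(x,z)$ and $Q(y,z)$ are defined and both have noisy count at least $k/2$. In that case both sets contain data points. These belong to $P_X$ and $P_{X'}$ and lie in $\mathbf B(z,\rho/2)$, so $\operatorname{dist}(P_X,P_{X'})<\rho$.

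Conversely, suppose $x_0\in X$ and $y_0\in X'$ force acceptance. Let $x,y,z$ be the centers of the leaves containing $x_0$, $y_0$ and their midpoint. Then $|x-z|,|y-z|<1/2+\lambda$. By (1) and Lemma 5.2, both true counts are at least $k$, so the test accepts. Lemma 5.1 completes the proof. ∎

### 5.3 A Sketch in High Dimensions

The exponent in Theorem 4.3 is matched by a routine use of ball-carving hashing [2]. Hashing was used for private counting in [3].

**Theorem 5.4.** Let $15\le\rho\le\sqrt d$ and $k\ge\frac1\varepsilon e^{200d/\rho^2}\operatorname{poly}(d,\ln\frac1\alpha)$, for a suitable fixed polynomial. Then some $\varepsilon$-DP sketch mechanism is $(\rho,k-1;0.1)$-accurate.

*Proof.* Let $w=\rho/5\ge3$. Draw a sequence of uniformly random balls of radius $w$ in a large box around $\mathcal L$, and assign each location to the first ball that contains it.

Two locations share a part with probability at least the volume of the intersection of their $w$-balls divided by that of the union. If their distance is at most 2, the intersection contains a cylinder of height 2 and radius $\sqrt{w^2-4}$. Each ball lies in a cylinder of height $2w$ and radius $w$. The probability is thus at least
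$$\frac{(1-4/w^2)^{(d-1)/2}}{2w}\ \ge\ q:=\frac{e^{-100d/\rho^2}}\rho.$$

Take $W=\lceil\frac2q\ln(20|\mathcal X|)\rceil$ independent partitions, and add $\mathrm{Lap}(W/\varepsilon)$ noise to the count of every part. Call a coarse cell active if some part containing its center has noisy count at least $kq/4$. Output the unions of the components of adjacent active cells.

With probability $0.95$, all noise values used are at most $\frac W\varepsilon\ln(20W|\mathcal X|)$ in absolute value. This is less than $kq/4$, because $\ln|\mathcal X|=O(d\ln(d/\alpha))$.

If a cell contains a core point, fix $k$ points within distance 2 of its center. In one partition, the expected fraction of them in the center's part is at least $q$. So this fraction is at least $q/2$ with probability at least $q/2$. With probability $0.95$, every such cell succeeds in some partition. These cells are then active, which gives condition 1.

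Each active cell has a data point within $2w$ of its center. For adjacent cells, these points are within $4w+5/4<\rho$ of each other. Every data point is $(\rho,1)$-core, so condition 2 follows. ∎

### 5.4 Time and Memory

Finally, we reverse Theorem 4.5 using sample-and-aggregate [24].

**Theorem 5.5.** Let $\rho=3+\eta\ge3$ and $k\ge C\tau_0$, for a large enough constant $C$. There are $\varepsilon$-DP, $(\rho,O(\tau_0);\beta)$-accurate mechanisms with each of the following costs.

(a) Expected time $O(n+\tau_0A\lceil n/k\rceil^c)$, if $\mathrm{CP}_\rho$ can be solved in time $AN^c$ with $A\ge1$ and $1\le c\le2$.

(b) For $\eta\le1$, one pass and expected memory $O(\alpha^{-d}+\tau_0\min\{n/k,\ \alpha^{-d}\eta^{-(d-1)/2}\})$ words, where a word holds a count or a coordinate.

*Proof.* Create $G=\Theta(\tau_0)$ groups, with $16G\le k$. Independently, each point joins at most one group, choosing each with probability $16/k$.

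For adjacent cells $X,X'$, each group runs a $\mathrm{CP}_\rho$ solver on its points in $Y$ and in $Y'$, for all $Y\in\mathbf{NB}(X)$ and $Y'\in\mathbf{NB}(X')$. Empty sets are rejected. The group votes yes if some call accepts. By repetition, we ensure that any of its calls errs with total probability at most $0.01$. The test accepts if the number of yes votes plus $\mathrm{Lap}(O(1)/\varepsilon)$ noise is at least $3G/8$.

**Privacy.** Fix the group choices and the coins of every call. One point changes at most one vote, for each of $O(1)$ pairs $X,X'$. A suitable constant in the noise makes all tests together $\varepsilon/2$-DP.

**Accuracy.** A fixed set of $k$ points misses at least $G/8$ groups with probability at most
$$2^G(1-2G/k)^k\le e^{-G}.$$
Suppose $x,y$ force acceptance. Except with probability $2e^{-G}$, at least $3G/4$ groups meet both unit balls. Each of them contains a pair at distance less than 3, one point from each ball. If rejection is forced, no group has a pair from $P_X\times P_{X'}$ at distance less than $\rho$.

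Except with probability $O(e^{-\Omega(\varepsilon G)})$, fewer than $G/8$ groups suffer a solver error and the noise is below $G/8$ in absolute value. The test is then correct. A union bound over the $O(\alpha^{-d})$ pairs and Lemma 5.1 give the accuracy.

**Time.** In expectation there are $O(n)$ active cells. Each sampled point enters $O(1)$ calls, so a group of size $N$ costs $O(AN^c)$. Since $\mathbb EN^c\le(\mathbb EN^2)^{c/2}=O(\lceil n/k\rceil^c)$, part (a) follows.

**Memory.** The coarse counts take $O(\alpha^{-d})$ words. Storing all sampled points takes $O(\tau_0n/k)$ words in expectation.

For the other bound, let $\eta>0$. We use a $\sqrt\eta$-net, in the manner of [13, 4]. For each pair $Y,Y'$, we construct $O(\eta^{-(d-1)/2})$ *portals* such that, whenever $p\in Y$ and $p'\in Y'$ have $|p-p'|<3$, some portal $z$ satisfies
$$|p-z|+|z-p'|<3+\eta.\tag{3}$$
For each group and portal, store the nearest point seen in $Y$ and the nearest in $Y'$. Accepting when some stored pair satisfies (3) solves $\mathrm{CP}_\rho$. This takes $O(\tau_0\alpha^{-d}\eta^{-(d-1)/2})$ words.

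If $\operatorname{dist}(Y,Y')\le2$, one portal suffices, namely a point of the closure of $Y$ nearest to $Y'$. Otherwise, consider the hyperplane bisecting the two cell centers. The segment $pp'$ crosses it at a point $z_0$ within $1/8$ of the centers' midpoint, and $|p-z_0|,|p'-z_0|\ge7/8$. Let the portals be a $(\sqrt\eta/2)$-net of that $(d-1)$-dimensional disc.

Let $z$ be the portal nearest to $z_0$, and let $e$ be the unit vector from $p$ to $p'$. Concavity of the square root gives
$$|p-z|\le|p-z_0|+\langle z-z_0,e\rangle+\frac{|z-z_0|^2}{2|p-z_0|}.$$
The same holds for $p'$ with $-e$ in place of $e$. The linear terms cancel in the sum, leaving at most $|p-p'|+2\eta/7$. This proves (3). ∎

For constant $\alpha\le1/10$ and $\varepsilon$, and a large enough constant $k$, Theorems 4.5 and 5.5 give an equivalence. For $1\le c\le2$, private DBSCAN at ratio $\rho\ge3$ takes expected time $O(n^c)$ if and only if $\mathrm{CP}_\rho$ takes expected time $O(N^c)$. For example, the closest-pair algorithm of [1] gives ratio 3 in $\tilde O(n^{4/3})$ time when $d=3$.

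## 6 Remaining Gaps

Theorems 4.2 and 5.3 differ by a logarithmic factor. Theorems 4.3 and 5.4 differ in the constant in the exponent, and the latter only gives $\tau=k-1$. Neither lower bound on MinPts covers arbitrary data-dependent histograms. Indeed, Theorem 5.5 shows that Theorem 4.2 fails for unrestricted mechanisms. We leave open whether pan-private mechanisms can avoid polynomial dependence on $1/\eta$ in fixed dimension.

## References

[1] P. Agarwal, H. Edelsbrunner, O. Schwarzkopf, E. Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete Comput. Geom.*, 1991.

[2] A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.

[3] A. Andoni, P. Indyk, S. Mahabadi, S. Narayanan. Differentially private approximate near neighbor counting in high dimensions. *NeurIPS*, 2023.

[4] S. Arya, T. M. Chan. Better ε-dependencies for offline approximate nearest neighbor search, Euclidean minimum spanning trees, and ε-kernels. *SoCG*, 2014.

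[5] S. Arya, D. Mount. Approximate range searching. *Comput. Geom.*, 2000.

[6] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ICALP*, 2010.

[7] B. Chazelle, J. Matoušek, M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.*, 1995.

[8] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.

[9] G. Cormode, C. Procopiuc, D. Srivastava, E. Shen, T. Yu. Differentially private spatial decompositions. *ICDE*, 2012.

[10] G. Cormode, C. Procopiuc, D. Srivastava, T. Tran. Differentially private summaries for sparse data. *ICDT*, 2012.

[11] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[12] I. Dinur, U. Stemmer, D. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. *EUROCRYPT*, 2023.

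[13] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[14] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, S. Yekhanin. Pan-private streaming algorithms. *ICS*, 2010.

[15] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[16] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

[17] M. Ester, H.-P. Kriegel, J. Sander, X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD*, 1996.

[18] J. Gan, Y. Tao. DBSCAN revisited: Mis-claim, un-fixability, and approximation. *SIGMOD*, 2015.

[19] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.

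[20] Z. Huang, K. Yi. Approximate range counting under differential privacy. *SoCG*, 2021.

[21] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

[22] P. Kamath, R. Kumar, P. Manurangsi. Differential privacy meets fixed parameter tractability: Algorithms and lower bounds. arXiv:2609.12508, 2026.

[23] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC*, 2012.

[24] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

[25] R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Trans. Comput. Theory*, 2014.

[26] Y. Qiu, K. Yi. Approximate DBSCAN under differential privacy. arXiv:2508.08749, 2025.

[27] B. Saha, Y. Xu, C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.
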